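# The Limit Variance of the Stochastic Approximation EM Algorithm as a Function of the Mini-batch Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mini-batch MCMC-SAEM algorithm updates each latent component with probability $\alpha$ at every iteration. Kuhn, Matias and Rebafka conjectured that its estimates are asymptotically normal with covariance $V_\alpha=\frac{2-\alpha}{\alpha}V_1$, and asked for the best $\alpha$ under a constraint on the computing time. We prove asymptotic normality and characterize the possible dependence of $V_\alpha$ on $\alpha$. For positive update kernels and arbitrary dependence between the components, $V_\alpha$ is the Poisson integral of a positive matrix measure. Conversely, every such integral is a limit of covariances of Gaussian linear mixed models. In particular,
$$\frac{\alpha}{2-\alpha}V_1\preceq V_\alpha\preceq\frac{2-\alpha}{\alpha}V_1,$$
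and neither factor can be improved. The conjectured formula is thus the exact worst case, and it is never attained by Metropolis updates with Gaussian increments. Finally, the worst-case loss of every mini-batch size at fixed computing time is determined up to a universal constant. The minimax size is of the order of the square root of the overhead of an iteration.

## 1 Introduction

In models with many latent variables, the MCMC-SAEM algorithm (Delyon et al. 1999; Kuhn and Lavielle 2004) spends most of its time simulating them. In the spirit of incremental EM (Neal and Hinton 1998), Kuhn et al. (2020) proposed to simulate only a random proportion $\alpha$ of the latent components at each iteration. Iterations become cheaper, but the other components keep their old values, and this affects the accuracy. On the basis of simulations and of a computation for a single, exactly simulated component, they conjectured that the estimates are asymptotically normal with covariance
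$$V_\alpha=H_\alpha V_1,\qquad\text{where } H_\alpha=\frac{2-\alpha}{\alpha}.\tag{1}$$
They identified two obstacles to a proof: the components are updated at different times, and the sufficient statistic is nonlinear. They also left open how to choose $\alpha$ for a given computing time.

General central limit theorems for stochastic approximation (Benveniste et al. 1990; Polyak and Juditsky 1992; Fort 2015) treat one transition kernel at a time and do not relate different values of $\alpha$. The effect of the mini-batch size has been studied for algorithms in which the latent variables are integrated out or drawn afresh at every iteration (Dieuleveut et al. 2023; Fonseca Mendes 2026), where the first obstacle does not arise.

The closest results compare systematic and random scans, which correspond to the two ends $\alpha=1$ and $\alpha\to0$. Greenwood et al. (1998) derive information bounds for Gibbs samplers and find a variance ratio close to two under weak dependence. Andrieu (2016) and Qin (2022) compare asymptotic variances for two components. For any number of components, spectral gaps are compared by Gaitonde and Mossel (2024), Kwon et al. (2026) and Kwon (2026). The last paper shows that, for positive kernels and in terms of spectral gaps, the random scan costs at most twice as much as the systematic one. None of these results describes the curve $\alpha\mapsto V_\alpha$.

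In this article we characterize this curve. After establishing asymptotic normality (Theorem 1), we show that
$$V_\alpha=\int_0^1K_\alpha(x)\,\mu(dx),\qquad K_\alpha(x)=\frac{H_\alpha}{1-x+xH_\alpha^2},\tag{2}$$
for a positive matrix measure $\mu$ that does not depend on $\alpha$ (Theorem 2). The idea is to let $1-\alpha$ be a complex number. The variance then becomes a positive harmonic function on the unit disc, and (1) turns out to be the case of equality in Harnack's inequality. We then show that nothing more can be said in general, since Gaussian linear mixed models approximate every curve of the form (2) (Theorem 3). For instance, with $\alpha=0.1$ the limit variance can be almost 19 times *smaller* than that of the batch algorithm, although ten times fewer components are simulated. Together these results give the minimax choice of the mini-batch size (Theorem 4).

## 2 Latent variable model and algorithm

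This section recalls the framework of Kuhn et al. (2020).

### 2.1 Model

The observations are fixed and omitted from the notation. The latent variable is $z=(z_1,\dots,z_n)$, whose components may be discrete, real or vector valued. For $\theta\in\Theta\subset\mathbb R^d$, the complete-data likelihood is
$$f(z;\theta)=\exp\{-\psi(\theta)+\langle S(z),\phi(\theta)\rangle\}\,c(z).$$
We write $\pi_\theta$ for the posterior distribution of $z$, and $\hat\theta(s)$ for the maximizer of $-\psi(\theta)+\langle s,\phi(\theta)\rangle$. The mean field is $h(s)=\pi_{\hat\theta(s)}(S)-s$.

### 2.2 Mini-batch MCMC-SAEM algorithm

Let $\Pi_{i,\theta}$ be a Markov kernel that moves only $z_i$ and leaves $\pi_\theta$ invariant, and let $0<\alpha\le1$. Starting from fixed values $z_0$, $s_0$ and $\theta_0=\hat\theta(s_0)$, iteration $k$ has three steps.

**Simulation step.** For $i=1,\dots,n$ in turn, the kernel $\Pi_{i,\theta_{k-1}}$ is applied with probability $\alpha$, the selections being independent. Thus $z_k\sim P_{\alpha,\theta_{k-1}}(z_{k-1},\cdot)$ where, as an operator on functions,
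$$P_{\alpha,\theta}=\big((1-\alpha)I+\alpha\Pi_{1,\theta}\big)\cdots\big((1-\alpha)I+\alpha\Pi_{n,\theta}\big).$$

**Stochastic approximation step.** Set $s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(z_k)$.

**Maximization step.** Set $\theta_k=\hat\theta(s_k)$.

## 3 Limit distribution of the algorithm

We first identify the limit covariance and then study its dependence on $\alpha$.

### 3.1 Assumptions and asymptotic normality

Consider the following conditions.

**(A1)** There is a point $s_*$ with $h(s_*)=0$, near which $h$ and $\hat\theta$ are twice continuously differentiable. The eigenvalues of $B=-\nabla h(s_*)$ have positive real parts, the smallest of which is $\kappa_*$. We set $\theta_*=\hat\theta(s_*)$ and $J=\nabla\hat\theta(s_*)$.

**(A2)** For every $\alpha$, there are a function $w\ge1$, a neighborhood $U$ of $\theta_*$ and constants $C$ and $\lambda<1$ with the following properties. Write $\|g\|_r=\sup|g|/w^r$. Then $\|S\|_1\le C$ and, for $\theta,\theta'\in U$, $r\in\{1,2\}$ and $k\ge0$,
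$$P_{\alpha,\theta}w^6\le\lambda w^6+C,\qquad \|P_{\alpha,\theta}^kg-\pi_\theta(g)\|_r\le C\lambda^k\|g\|_r,$$
$$\|(P_{\alpha,\theta}-P_{\alpha,\theta'})g\|_{r+1}\le C|\theta-\theta'|\,\|g\|_r .$$

**(A3)** The step sizes are $\gamma_k=\gamma(k+k_0)^{-a}\le1$, and one of the following holds:

- (i) $1/2<a<1$, and the estimator is the running mean $\tilde\theta_k=k^{-1}\sum_{j=1}^k\theta_j$;
- (ii) $a=1$, $2\gamma\kappa_*>1$, and the estimator is $\tilde\theta_k=\theta_k$.

**(A4)** For every $\alpha$, the event $\Omega_*=\{s_k\to s_*\}$ has positive probability.

Condition (A2) is a usual requirement of geometric ergodicity and smoothness. For instance, it holds with $w=1$ for Gibbs or Metropolis–Hastings updates on finite sets or compact intervals, when $S$ is bounded, $\phi$ is smooth, and $c$ and the proposal densities are bounded above and away from zero. Unbounded Gaussian models satisfying all the conditions are given in Section 4.3.

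From now on $\pi_*$, $\Pi_i$ and $P_\alpha$ refer to $\theta=\theta_*$. With $\bar S=S-\pi_*(S)$, the asymptotic covariance of $S$ under $P_\alpha$ is
$$\Gamma_\alpha=\pi_*(\bar S\bar S^\top)+\sum_{k\ge1}\pi_*\big(\bar S(P_\alpha^k\bar S)^\top+(P_\alpha^k\bar S)\bar S^\top\big).$$
Let $M(t)=JB^{-1}$ in case (i) and $M(t)=\gamma Jt^{\gamma B-I}$ in case (ii), and define
$$\mathcal L(\Gamma)=\int_0^1M(t)\,\Gamma\,M(t)^\top dt .$$
This linear map does not depend on $\alpha$, and it preserves the order $\preceq$ of symmetric matrices.

**Theorem 1.** *Assume (A1)–(A4). Conditionally on $\Omega_*$, the sequence $\sqrt k(\tilde\theta_k-\theta_*)$ converges in distribution to $\mathcal N(0,V_\alpha)$, where $V_\alpha=\mathcal L(\Gamma_\alpha)$.*

The method of proof is classical (Benveniste et al. 1990; Fort 2015). We give the argument for our conditions, and reuse part of it in Section 4.

*Proof.* We omit the index $\alpha$, and $\mathcal F_k$ denotes the history up to iteration $k$.

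*First step: Poisson equation.* Fix a point $z^\circ$ and let $G_\theta g=\sum_{k\ge0}(P_\theta^kg-P_\theta^kg(z^\circ))$. By (A2), $\|G_\theta g\|_r\le C\|g\|_r$ for $r=1,2$. Moreover $G_\theta g$ is the only solution of $(I-P_\theta)v=g-\pi_\theta(g)$ with $v(z^\circ)=0$ and $\|v\|_2<\infty$. Hence $g_\theta=G_\theta S$ satisfies
$$g_\theta-g_{\theta'}=G_\theta(P_\theta-P_{\theta'})g_{\theta'}.$$
Let $Q_\theta=P_\theta(g_\theta g_\theta^\top)-(P_\theta g_\theta)(P_\theta g_\theta)^\top$. On $U$ we obtain $\|g_\theta\|_1+\|Q_\theta\|_2\le C$ and
$$\|P_\theta g_\theta-P_{\theta'}g_{\theta'}\|_2+\|Q_\theta-Q_{\theta'}\|_3\le C|\theta-\theta'|.\tag{3}$$
The Poisson equation also gives $\pi_*(Q_{\theta_*})=\Gamma$.

*Second step: localization.* For a small $\delta>0$ and integers $l,L$, let $E_k$ be the event that $w(z_l)\le L$ and $|s_j-s_*|\le\delta$ for $l\le j\le k$. Let $E_\infty=\bigcap_kE_k$. As $l$ and $L$ vary, the events $E_\infty$ cover $\Omega_*$. The drift inequality gives $\sup_k\mathbb E[w(z_{k+1})^6\mathbf 1_{E_k}]<\infty$. Define
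$$x_k=s_k-s_*+\gamma_kP_{\theta_{k-1}}g_{\theta_{k-1}}(z_k),\qquad e_{k+1}=\big(g_{\theta_k}(z_{k+1})-P_{\theta_k}g_{\theta_k}(z_k)\big)\mathbf 1_{E_k}.$$
The $e_k$ are martingale increments, bounded in $L^4$. On $E_k$, for $k>l$,
$$x_{k+1}=x_k+\gamma_{k+1}\big(h(s_k)+e_{k+1}\big)+\rho_k,\tag{4}$$
where $\rho_k=\gamma_{k+1}P_{\theta_k}g_{\theta_k}(z_k)-\gamma_kP_{\theta_{k-1}}g_{\theta_{k-1}}(z_k)$.

Since $|\gamma_{k+1}-\gamma_k|\le C\gamma_k^2$ and $|\theta_k-\theta_{k-1}|\le C\gamma_kw(z_k)$, (3) yields $|\rho_k|\le C\gamma_k^2w(z_k)^3$. A Taylor expansion of $h$ then gives, on $E_k$,
$$x_{k+1}=(I-\gamma_{k+1}B)x_k+\gamma_{k+1}(e_{k+1}+r_k),\tag{5}$$
where $r_k$ is $\mathcal F_k$-measurable and, with $C$ independent of $\delta$,
$$|r_k|\le C\min(\delta|x_k|,|x_k|^2)+C\gamma_kw(z_k)^3 .$$

Take $0<\kappa<\kappa'<\kappa_*$, with $2\gamma\kappa>1$ in case (ii), and a scalar product for which $\langle x,Bx\rangle\ge\kappa'|x|^2$. For small $\delta$ and large $k$, the numbers $u_k=\mathbb E[|x_k|^2\mathbf 1_{E_k}]$ satisfy
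$$u_{k+1}\le(1-2\kappa\gamma_{k+1})u_k+C\gamma_{k+1}^2.$$
By induction $u_k=O(\gamma_k)$. Therefore $r_k\mathbf 1_{E_k}$ and $(\theta_k-\theta_*-Jx_k)\mathbf 1_{E_k}$ are $O(\gamma_k)$ in $L^1$.

*Third step: linearization.* All sums start at $j=l+2$. We claim that, on $E_\infty$,
$$\sqrt k(\tilde\theta_k-\theta_*)=\frac1{\sqrt k}\sum_{j\le k}M(j/k)e_j+o_P(1).\tag{6}$$

In case (i), write (5) as $Bx_{j-1}=(x_{j-1}-x_j)/\gamma_j+e_j+r_{j-1}$ and sum over $j\le k$. By summation by parts, the first terms contribute $O(k^{a/2})$ in $L^1$. The remainders contribute $O(k^{1-a})$. Both are $o(\sqrt k)$, which gives (6).

In case (ii), let $\Phi_{k,j}=\prod_{i=j+1}^k(I-\gamma_iB)$, so that $\|\Phi_{k,j}\|\le C(j/k)^{\gamma\kappa}$. Iterating (5) gives $x_k=\sum_{j\le k}\gamma_j\Phi_{k,j}e_j$, up to an error whose $L^1$ norm is at most
$$C\sum_{j\le k}(j/k)^{\gamma\kappa}j^{-2}=o(k^{-1/2}).$$
Now $k\gamma_jJ\Phi_{k,j}-M(j/k)\to0$ uniformly for $\epsilon k\le j\le k$. With either of these two weights, the terms $j<\epsilon k$ of the normalized sum have variance $O(\epsilon^{2\gamma\kappa-1})$. This gives (6).

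*Fourth step: martingale limit.* We show that
$$\frac1k\sum_{j\le k}Q_{\theta_j}(z_j)\mathbf 1_{E_j}\to\Gamma\,\mathbf 1_{E_\infty}\quad\text{in probability}.\tag{7}$$
Outside $E_\infty$ the sum has finitely many nonzero terms. On $E_\infty$ we may replace $Q_{\theta_j}$ by $Q_{\theta_*}$, by (3) and because $\mathbb E[|\theta_j-\theta_*|w(z_j)^3\mathbf 1_{E_j}]\to0$. With $W=G_{\theta_*}Q_{\theta_*}$,
$$Q_{\theta_*}(z_j)-\Gamma=[W(z_j)-W(z_{j+1})]+[W(z_{j+1})-P_{\theta_j}W(z_j)]+(P_{\theta_j}-P_{\theta_*})W(z_j).$$
The first term telescopes. The second, multiplied by $\mathbf 1_{E_j}$, is a martingale increment bounded in $L^2$. The third is $O(|\theta_j-\theta_*|w(z_j)^3)$. This proves (7).

By (7) and the continuity of $M$ on $[\epsilon,1]$, the conditional covariance of the sum in (6) tends to $\mathcal L(\Gamma)\mathbf 1_{E_\infty}$. The $L^4$ bound gives the Lindeberg condition for the terms $j\geq\epsilon k$, and the other terms are negligible as $\epsilon\to0$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) then yields stable convergence. Hence the limit is $\mathcal N(0,\mathcal L(\Gamma))$ conditionally on any event of positive probability contained in $E_\infty$. Up to a null set, $\Omega_*$ is a countable disjoint union of such events. ∎

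### 3.2 Impact of the mini-batch proportion

We need one condition on the individual updates.

**(P)** Each $\Pi_i$ is self-adjoint and positive semidefinite on $L^2(\pi_*)$.

This condition places no restriction on the dependence between components. It is known to hold for the three most common updates (see, for example, Baxendale 2005). A Gibbs update is an orthogonal projection. A Metropolis–Hastings update is the sum of the multiplication by the rejection probability and of an acceptance part. For fixed $(z_j)_{j\ne i}$, the quadratic form of the acceptance part has kernel
$$q(z_i)q(z_i')\min\Big\{\frac{\pi_*(z)}{q(z_i)},\frac{\pi_*(z')}{q(z_i')}\Big\}\qquad\text{or}\qquad q(z_i-z_i')\min\{\pi_*(z),\pi_*(z')\},$$
for an independent proposal and for a Gaussian random walk respectively. Both are products of positive semidefinite kernels.

By a *matrix measure* we mean a finite measure on $[0,1]$ with values in the real symmetric positive semidefinite matrices.

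**Theorem 2.** *Assume (A1)–(A4) and (P). There is a unique matrix measure $\mu$ such that (2) holds for all $\alpha\in(0,1]$. Consequently, for $0<\alpha\le\beta\le1$,*
$$\frac{H_\beta}{H_\alpha}V_\beta\preceq V_\alpha\preceq\frac{H_\alpha}{H_\beta}V_\beta.\tag{8}$$
*In particular $H_\alpha^{-1}V_1\preceq V_\alpha\preceq H_\alpha V_1$. If (1) holds for one $\alpha<1$, then $\mu$ is concentrated at $0$ and (1) holds for all $\alpha$.*

*Proof. First step: complex proportions.* On the complex space $L^2(\pi_*)$, define for $u\in\mathbb C$
$$T(u)=\big(\Pi_1+u(I-\Pi_1)\big)\cdots\big(\Pi_n+u(I-\Pi_n)\big),$$
so that $T(1-\alpha)=P_\alpha$. By (P), the spectrum of $\Pi_i$ lies in $[0,1]$. Since $|t+u(1-t)|\le1$ for $t\in[0,1]$ and $|u|\le1$, the spectral theorem gives $\|T(u)\|\le1$ on the closed unit disc.

For a real vector $\xi$, let $f=\xi^\top\bar S$. For $0<\varrho<1$, set
$$\varphi_\varrho(u)=\|f\|^2+2\sum_{k\ge1}\varrho^k\,\mathrm{Re}\langle f,T(u)^kf\rangle .$$
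This is a uniformly convergent series of real parts of polynomials. It is therefore harmonic in the disc and continuous on its closure. It is also nonnegative: with $g=(I-\varrho T(u))^{-1}f$,
$$\varphi_\varrho(u)=\mathrm{Re}\langle g-\varrho T(u)g,\;g+\varrho T(u)g\rangle=\|g\|^2-\varrho^2\|T(u)g\|^2\ge0 .$$

*Second step: Poisson's formula.* For $u=1-\alpha$ and $\cos\omega=1-2x$,
$$\frac{1-u^2}{1-2u\cos\omega+u^2}=\frac{1-u^2}{(1-x)(1-u)^2+x(1+u)^2}=K_\alpha(x).\tag{9}$$
The boundary value $\varphi_\varrho(e^{i\omega})$ is a nonnegative quadratic form in $\xi$. Poisson's formula thus provides a matrix measure $\nu_\varrho$ such that
$$\varphi_\varrho(1-\alpha)=\xi^\top\Big(\int K_\alpha\,d\nu_\varrho\Big)\xi\qquad\text{for all }\xi\text{ and }\alpha.$$
As $\varrho\to1$, the left side tends to $\xi^\top\Gamma_\alpha\xi$ by (A2). Since $K_1=1$, the total masses of the $\nu_\varrho$ are bounded. A weak limit point $\nu$ satisfies $\Gamma_\alpha=\int K_\alpha\,d\nu$, and $\mu=\mathcal L\circ\nu$ satisfies (2).

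*Third step: consequences.* We have
$$V_\alpha/H_\alpha=\int\frac{\mu(dx)}{1+x(H_\alpha^2-1)}.$$
Expanding in powers of $H_\alpha^2-1$ determines the moments of $\mu$, and hence $\mu$. For fixed $x$, the ratio $K_\alpha(x)/H_\alpha$ is nonincreasing in $H_\alpha$, and the product $K_\alpha(x)H_\alpha$ is nondecreasing in $H_\alpha$. This gives (8). The last assertion holds because $V_1=\mu([0,1])$ and $K_\alpha(x)<H_\alpha$ for $x>0$ and $\alpha<1$. ∎

The proof also applies when the selected components are visited in a uniformly random order, since an average of contractions is a contraction.

It extends to all reversible updates as follows. Suppose that the spectra of the $\Pi_i$ lie in $[1-\tau,1]$ with $\tau\in[1,2]$, which always holds for $\tau=2$. Applying the argument to $I-(I-\Pi_i)/\tau$ and $u=1-\tau\alpha$ gives (2) with $H_{\tau\alpha}$ in place of $H_\alpha$, for $\tau\alpha<2$.

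### 3.3 Random walk Metropolis updates

For the Gaussian random walk, which is the usual choice with continuous latent variables, the upper bound is never attained.

**Proposition 1.** *Assume (A1)–(A4), and let each $\Pi_i$ be a Metropolis kernel with centered, nondegenerate Gaussian increments. Then $\xi^\top V_\alpha\xi<H_\alpha\,\xi^\top V_1\xi$ whenever $\alpha<1$ and $\xi^\top V_1\xi>0$.*

*Proof.* We compute the deficit exactly, by telescoping along a sweep. Telescoping of squared norms is also used by Gaitonde and Mossel (2024) and Kwon (2026).

Let $f$ be a linear combination of the coordinates of $\bar S$, with asymptotic variance $\sigma_\alpha$ under $P_\alpha$. Set $A_i=I-\Pi_i$. By (A2), there are $p_n,q_n\in L^2(\pi_*)$ with $(I-P_1)p_n=(I-P_\alpha)q_n=f$. Define $p_{i-1}=\Pi_ip_i$ and $q_{i-1}=(I-\alpha A_i)q_i$. Then $p_n-p_0=q_n-q_0=f$, and
$$\sigma_1=\|p_n\|^2-\|p_0\|^2,\qquad\sigma_\alpha=\|q_n\|^2-\|q_0\|^2,\qquad\frac{\sigma_1+\sigma_\alpha}2=\langle p_n,q_n\rangle-\langle p_0,q_0\rangle .$$
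By (P), the bilinear forms
$$\mathcal E(p,q)=\sum_{i=1}^n\langle p_i,A_iq_i\rangle,\qquad\mathcal D(p,q)=\sum_{i=1}^n\langle p_i,\Pi_iA_iq_i\rangle$$
are symmetric and nonnegative. Write $\mathcal E(p)=\mathcal E(p,p)$ and $\mathcal D(p)=\mathcal D(p,p)$. Telescoping the three differences gives
$$\sigma_1=\mathcal E(p)+\mathcal D(p),\quad\sigma_\alpha=\alpha(2-\alpha)\mathcal E(q)+\alpha^2\mathcal D(q),\quad\frac{\sigma_1+\sigma_\alpha}2=\mathcal E(p,q)+\alpha\mathcal D(p,q).$$
Substituting these into the expansion of $\mathcal E(p-\alpha q)$, we obtain
$$(1-\alpha)\Big(\sigma_1-\frac{\sigma_\alpha}{H_\alpha}\Big)=\mathcal E(p-\alpha q)+\mathcal D(p-\alpha^2q)+\frac{\alpha^3(1-\alpha)^2}{2-\alpha}\mathcal D(q).$$
Thus $\sigma_\alpha=H_\alpha\sigma_1$ forces $\Pi_iA_iq_i=0$ for every $i$.

The posterior density is integrable in $z_i$ for almost every value of the other components, and the proposal has full support. So the rejection probability is positive $\pi_*$-almost everywhere. As the acceptance part is positive semidefinite, $\Pi_i$ is injective. Equality therefore implies $f=\alpha\sum_iA_iq_i=0$.

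It remains to apply this to $f=\xi^\top M(t)\bar S$ and to integrate over $t$. ∎

## 4 Limit variance in specific models

We compute $V_\alpha$ in two simple situations, and then prove the converse of Theorem 2.

### 4.1 Mixed effects models with independent individuals

Suppose that $\pi_*$ is a product measure, that $\Pi_i$ depends only on $z_i$, and that $S(z)=\sum_iS_i(z_i)$. This is the structure of the pharmacokinetic model in Kuhn et al. (2020). On additive functions, $I-P_\alpha=\alpha(I-P_1)$, so the solution of the Poisson equation is divided by $\alpha$. As for a lazy Markov chain (Łatuszyński and Roberts 2013), this gives
$$V_\alpha=\frac1\alpha V_1+\frac{1-\alpha}\alpha V_{\rm iid},\qquad V_{\rm iid}=\mathcal L\big(\pi_*(\bar S\bar S^\top)\big).\tag{10}$$
No reversibility is needed here.

In these models (1) holds exactly when $V_1=V_{\rm iid}$, for instance under exact simulation. Under (P), formula (1) overestimates $V_\alpha$ by a factor of at most $2-\alpha$. Formula (10) also shows that (P) cannot be dropped from Theorem 2, because antithetic updates can have $V_1\prec V_{\rm iid}$.

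### 4.2 Gaussian models with a linear statistic

Suppose that $\pi_*$ is Gaussian, that the $\Pi_i$ are Gibbs updates and that $S$ is affine. Write the precision matrix as $\Lambda=\Delta+L+L^\top$, with $\Delta$ diagonal and $L$ strictly lower triangular. One simulation step multiplies the centered state, in conditional mean, by $I-(\Delta/\alpha+L)^{-1}\Lambda$. This is a relaxed form of the Gauss–Seidel matrix in Roberts and Sahu (1997). Summing the autocovariances, the asymptotic covariance of $z$ is
$$\Lambda^{-1}\big(2\Delta/\alpha+L+L^\top-\Lambda\big)\Lambda^{-1}=H_\alpha\,\Lambda^{-1}\Delta\Lambda^{-1}.$$
Hence (1) is exact in this case, however strong the dependence.

### 4.3 Gaussian models with a quadratic statistic

The situation is very different when covariance parameters are estimated. In the rest of the paper we consider the running mean, that is, case (i) of (A3).

**Theorem 3.** *Let $\mu$ be any $d\times d$ matrix measure, and let $\alpha_0\in(0,1)$ and $\varepsilon>0$. There are a Gaussian linear mixed model and a dataset such that, with Gibbs updates of the scalar random effects, (A1), (A2), (A4) and (P) hold, the algorithm converges almost surely for every $\alpha$, and*
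$$\sup_{\alpha_0\le\alpha\le1}\Big\|V_\alpha-\int_0^1K_\alpha(x)\,\mu(dx)\Big\|\le\varepsilon .$$

By weak compactness, the set of curves (2) is closed under locally uniform convergence. It is therefore exactly the closure of the set of limit covariance curves under (P). Point masses at $0$ and $1$ give $H_\alpha$ and $1/H_\alpha$, so both inequalities in (8) are sharp.

The proof relies on three lemmas. The first turns a Gaussian distribution and a quadratic statistic into a latent variable model. The second reduces the problem to products of $2\times2$ matrices. The third constructs the required products.

Call $(\Lambda,S)$ an *admissible pair* if the following hold:

- $\Lambda$ is a positive definite $n\times n$ matrix;
- $S(z)=(\tfrac12z^\top F_jz)_{j\le d}$, with $F_1,\dots,F_d$ symmetric and linearly independent;
- some orthogonal matrix $O$ satisfies $O^\top\Lambda O=\Lambda$ and $O^\top F_jO=-F_j$ for all $j$.

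Denote by $\Gamma_\alpha(\Lambda,S)$ the asymptotic covariance of $S$ under the mini-batch Gibbs sampler for $\mathcal N(0,\Lambda^{-1})$.

Let $F(\vartheta)=\sum_j\vartheta_jF_j$. For small $\eta>0$ and $\|F(\vartheta)\|<\eta$, consider the model
$$y=Dz+\epsilon,\qquad z\sim\mathcal N\big(0,(\eta I-F(\vartheta))^{-1}\big),\qquad\epsilon\sim\mathcal N(0,I),\tag{11}$$
where $z$ and $\epsilon$ are independent and $D^\top D=\Lambda-\eta I$. The observation is $y=0$. The parameter $\theta$ is the mean of $S(z)$ under the distribution of $z$ in (11).

**Lemma 1.** *Let $(\Lambda,S)$ be admissible. For small $\eta$, model (11) with Gibbs updates satisfies (A1), (A2), (A4) and (P) with $s_*=\theta_*=0$, and $s_k\to0$ almost surely for every $\alpha$. Moreover, $V_\alpha\to\Gamma_\alpha(\Lambda,S)$ as $\eta\to0$.*

*Proof. First step: mean field.* The spectrum of $F(\vartheta)$ is symmetric about $0$. Hence $\psi_0(\vartheta)=-\frac12\log\det(\eta I-F(\vartheta))$ tends to infinity at the boundary of the bounded convex set $\{\|F(\vartheta)\|<\eta\}$. Its second derivative in direction $\xi$ is at least $\mathrm{tr}(F(\xi)^2)/(8\eta^2)$. So $\theta=\nabla\psi_0(\vartheta)$ defines a diffeomorphism onto $\mathbb R^d$. Its inverse $\phi$ has Lipschitz constant $O(\eta^2)$ and satisfies $\phi(0)=0$.

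We have $\hat\theta(s)=s$, and $\pi_\theta$ is centered Gaussian with precision $\Lambda-F(\phi(\theta))$. The function $h(s)+s=\pi_s(S)$ vanishes at $0$ by symmetry and has Lipschitz constant $O(\eta^2)$. This gives (A1), with $J=I$ and $B=I+O(\eta^2)$. Since $\pi_*=\mathcal N(0,\Lambda^{-1})$ does not depend on $\eta$, it also gives $\mathcal L(\Gamma_\alpha)\to\Gamma_\alpha(\Lambda,S)$. Condition (P) holds for Gibbs updates.

*Second step: condition (A2) with $U=\mathbb R^d$.* Let $\|z\|^2=z^\top\Lambda z$ and $w=1+\|z\|^2$. Given the mini-batch $\mathcal I$, the new state is $T_{\mathcal I}z$ plus a centered Gaussian vector with bounded covariance.

At $\vartheta=0$, the matrices $T_{\{i\}}$ are orthogonal projections for this norm, with no common nonzero fixed vector, and $T_{\mathcal I}$ is a product of them. So there is $c>0$ such that, for every $z$, both $\|T_{\{1,\dots,n\}}z\|$ and $\min_i\|T_{\{i\}}z\|$ are at most $(1-c)\|z\|$. Either the full batch or every singleton has probability at least $\alpha2^{1-n}$.

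A change of $\vartheta$ modifies $T_{\mathcal I}$ by $O(\eta)$, and only when $\mathcal I\neq\emptyset$, which has probability at most $n\alpha$. Thus, for $r\in\{1,2,6\}$,
$$\mathbb E\|T_{\mathcal I}z\|^{2r}\le\big(1-c\alpha2^{1-n}+Cn\alpha\eta\big)\|z\|^{2r}.$$
For $\eta$ below a threshold that does not depend on $\alpha$, this yields $P_{\alpha,\theta}w^r\le\lambda w^r+C$ uniformly in $\theta$.

With probability $\alpha^n$ all components are updated. The transition then has a density bounded below on compact sets, uniformly in $\theta$. A drift inequality and a minorization on all sublevel sets imply geometric convergence in the weighted norm, with constants that depend only on those of the two conditions (Hairer and Mattingly 2011). This is the second inequality in (A2).

Finally, given $\mathcal I$, the updated components have a Gaussian density. Its logarithmic derivative in $\vartheta$ is bounded by $C(w(z)+w(z'))$, where $z'$ is the new state. Integrating against $g$ gives the third inequality.

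*Third step: convergence.* Equations (3) and (4) now hold without localization. The sequence $w(z_k)$ is bounded in $L^6$. So is $s_k$, being a convex combination of $s_0$ and the $S(z_j)$. Hence
$$\rho_k'=\rho_k+\gamma_{k+1}\big(h(s_k)-h(x_k)\big)$$
is $O(\gamma_k^2)$ in $L^2$. By the first step, $|x+\gamma_{k+1}h(x)|\le(1-\gamma_{k+1}/2)|x|$ for small $\eta$. Therefore
$$\mathbb E[|x_{k+1}|^2\mid\mathcal F_k]\le\Big(1-\frac{\gamma_{k+1}}2\Big)|x_k|^2+\frac{2|\rho_k'|^2}{\gamma_{k+1}}+\gamma_{k+1}^2\,\mathrm{tr}\,Q_{\theta_k}(z_k).$$
The last two terms have summable expectations. By the theorem of Robbins and Siegmund (1971), almost surely $|x_k|^2$ converges and $\sum_k\gamma_{k+1}|x_k|^2<\infty$. So $x_k\to0$. Since $\gamma_kw(z_k)\to0$ almost surely, $s_k\to0$ as well. ∎

For a finite sequence $b=(b_1,\dots,b_N)$ of unit vectors of $\mathbb R^2$, set
$$T_b(\alpha)=(I-\alpha b_1b_1^\top)\cdots(I-\alpha b_Nb_N^\top).$$
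We have $\|T_b(\alpha)\|<1$ if and only if the $b_i$ span $\mathbb R^2$. In that case we define, with $\mathbf e=(1,0)^\top$,
$$\sigma_b(\alpha)=1+2\sum_{k\ge1}\langle\mathbf e,T_b(\alpha)^k\mathbf e\rangle .$$

**Lemma 2.** *Suppose that the $b_i$ span $\mathbb R^2$. On any finite set of proportions, $\sigma_b(\alpha)$ is approximated arbitrarily well by $\Gamma_\alpha(\Lambda,S)$, for admissible pairs with $d=1$ and $n=N+2$.*

*Proof.* We multiply a linear statistic $X$, which follows the matrices $T_b$ for a long time, by a slowly varying variable $Y$.

Let the first $N$ components have the precision matrix $\Lambda'$ with entries
$$\Lambda'_{ij}=(1-\epsilon)\langle b_i,b_j\rangle+\epsilon\mathbf 1\{i=j\},\qquad0<\epsilon<1.$$
The variables $\zeta_i=\sum_{j\le N}\Lambda'_{ij}z_j$ have covariance matrix $\Lambda'$. The Gibbs update of $z_i$ has conditional mean $z_i-\zeta_i$, so $\Pi_i\zeta_j=\zeta_j-\Lambda'_{ij}\zeta_i$. In other words, on the span of the $\zeta_j$,
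$$\Pi_i=I-\zeta_i\langle\zeta_i,\cdot\rangle .$$
Write $\mathbf e=\sum_it_ib_i$ and set $X=\sum_it_i\zeta_i$. The autocovariance $c_X(k)=\langle X,P_\alpha^kX\rangle$ is a polynomial in the $\Lambda'_{ij}$. The same polynomial, evaluated at the $\langle b_i,b_j\rangle$, equals $\langle\mathbf e,T_b(\alpha)^k\mathbf e\rangle$. So $c_X(k)$ tends to this number as $\epsilon\to0$. Also $|c_X(k)|\le c_X(0)$, which stays bounded.

Let the last two components $(Y,Y')$ be independent of the others, with unit variances and correlation $\varrho\in(0,1)$. The same description of the Gibbs updates shows that the autocovariance $c_Y(k)$ decays geometrically. Each update moves the function $Y$ by at most $\sqrt{1-\varrho^2}$ in $L^2$. Hence $c_Y(k)\to1$ as $\varrho\to1$, for each $k$.

Take $S=XY$. The pair is admissible, with $O$ changing the signs of the last two components. The selections are independent, so the two groups of components evolve independently, and
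$$\Gamma_\alpha(\Lambda,S)=\sum_{k\in\mathbb Z}c_X(|k|)\,c_Y(|k|).$$
Let first $\epsilon\to0$ and then $\varrho\to1$. Dominated convergence applies both times, and the limit is $\sigma_b(\alpha)$. ∎

**Lemma 3.** *Let $x\in[0,1]$. On any finite set of proportions, $K_\alpha(x)$ is approximated arbitrarily well by $\sigma_b(\alpha)$.*

*Proof.* Let $\mathcal T$ be the closure of the set of functions $T_b$ for pointwise convergence on $(0,1]$. It is stable under products.

*First step: constant matrices.* The powers of $I-\alpha vv^\top$, for a unit vector $v$, converge to $I-vv^\top$. So $\mathcal T$ contains every constant orthogonal projection of rank one. Project successively onto the lines with angles $0,\omega/N,2\omega/N,\dots,\omega$. The product is $\cos^N(\omega/N)\,v\mathbf e^\top$, where $v$ is the unit vector with angle $\omega$. Letting $N\to\infty$ shows that $v\mathbf e^\top\in\mathcal T$ for every unit vector $v$.

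*Second step: polynomials.* Let $p$ be a real polynomial with $|p|\le1$ on the unit circle. By the Fejér–Riesz theorem, there is a real polynomial $q$ with $|p|^2+|q|^2=1$ on the circle. We apply the classical factorization of lossless filters (Vaidyanathan 1993) to
$$R(u)=(p(u),q(u))^\top=\sum_{j=0}^NR_ju^j,\qquad R_N\ne0.$$
If $N\ge1$, the coefficient of $u^N$ in the identity $R(1/u)^\top R(u)=1$ shows that $R_0\perp R_N$. With $b_1=R_N/|R_N|$, the function
$$\tilde R(u)=\big(I-b_1b_1^\top+u^{-1}b_1b_1^\top\big)R(u)$$
is then a real polynomial of smaller degree, again of norm one on the circle. Moreover $R(u)=(I-(1-u)b_1b_1^\top)\tilde R(u)$. By induction, $R(1-\alpha)=T_b(\alpha)v$ for some sequence $b$ and some unit vector $v$. Therefore the function
$$p(1-\alpha)\,\mathbf e\mathbf e^\top=\mathbf e\mathbf e^\top\,T_b(\alpha)\,v\mathbf e^\top$$
belongs to $\mathcal T$.

*Third step: conclusion.* Let $c=1-2x$ and $p_x(u)=u(c-u)/(1-cu)$, which reduces to $\pm u$ when $c=\pm1$. This function is analytic, has real coefficients and satisfies $|p_x(u)|\le|u|$ on the closed disc. The Fejér means of its Taylor series are real polynomials bounded by one that converge to it. Thus $p_x(1-\alpha)\mathbf e\mathbf e^\top$ belongs to $\mathcal T$.

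This matrix has norm less than one. So $\sigma_b(\alpha)$ is defined for all sufficiently good approximations $T_b$, and it approaches
$$\frac{1+p_x(u)}{1-p_x(u)}=\frac{1-u^2}{1-2cu+u^2}=K_\alpha(x),\qquad u=1-\alpha,$$
by (9). ∎

*Proof of Theorem 3.* The measure $\mu$ is a weak limit of measures $\sum_lv_lv_l^\top\delta_{x_l}$, with finitely many vectors $v_l$ that span $\mathbb R^d$. Fix a finite set of proportions. By Lemmas 2 and 3, each $K_\alpha(x_l)$ is approximated on this set by $\Gamma_\alpha(\Lambda_l,S_l)$ for a scalar admissible pair.

Place these pairs on disjoint groups of components, let $\Lambda$ be block diagonal with blocks $\Lambda_l$, and let $S=\sum_lv_lS_l$. This pair is admissible. As the groups evolve independently,
$$\Gamma_\alpha(\Lambda,S)=\sum_lv_lv_l^\top\,\Gamma_\alpha(\Lambda_l,S_l).$$
Lemma 1 now gives the required approximation on the finite set.

Both $V_\alpha$ and $\int K_\alpha\,d\mu$ satisfy (8). Hence approximation on a sufficiently fine grid of $[\alpha_0,1]$ implies uniform approximation on this interval. ∎

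## 5 Mini-batch size under a constraint on the computing time

Take as the unit of time the update of one component, including the correction of the sufficient statistic. Let $m\ge0$ be the remaining cost of an iteration, which is mainly that of the maximization step. An iteration then costs $c_\alpha=m+n\alpha$ on average. In a long run of duration $t$, about $t/c_\alpha$ iterations are performed, so the proportions are to be compared through
$$c_\alpha v_\alpha,\qquad v_\alpha=\mathrm{tr}\,V_\alpha .$$

If (1) were true, the batch algorithm would always be best, because $c_\alpha H_\alpha=(m/\alpha+n)(2-\alpha)$ is decreasing. By (10), it is indeed best for independent individuals.

By Theorem 3, however, the optimum can lie anywhere. For $m=0$ and $\mu=\delta_0+\tau\delta_1$, the criterion is proportional to $2-\alpha+\tau\alpha^2/(2-\alpha)$. This function is strictly convex, and its minimizer takes every value in $(0,1]$ as $\tau>0$ varies.

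When the dependence structure is unknown, it is therefore natural to minimize the worst-case loss. Let $\mathcal M_n$ be the class of models and updates with $n$ components that satisfy (A1)–(A4) and (P), and have $V_1\neq0$. For mean mini-batch sizes $n\alpha$ between $1$ and $n$, define
$$\mathcal R(\alpha)=\sup_{\mathcal M_n}\ \max_{1/n\le\beta\le1}\frac{c_\alpha v_\alpha}{c_\beta v_\beta},\qquad\bar{\mathcal R}(\alpha)=\max\Big\{\frac{c_\alpha H_\alpha}{m+n},\ \frac{(2n-1)\,c_\alpha}{(m+1)H_\alpha}\Big\}.$$

**Theorem 4.** *There is a universal constant $c>0$ such that, for all $n\ge2$, $m\ge0$ and $\alpha\in[1/n,1]$,*
$$c\,\bar{\mathcal R}(\alpha)\le\mathcal R(\alpha)\le\bar{\mathcal R}(\alpha).$$
*Consequently, $\mathcal R$ is minimized, up to the factor $1/c$, by*
$$\alpha_\star=2\Bigg(1+\sqrt{\frac{(2n-1)(m+n)}{m+1}}\Bigg)^{-1}.$$
*If $n\to\infty$ and $m/n\to0$, the corresponding mini-batch size satisfies $n\alpha_\star\sim\sqrt{2(m+1)}$.*

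*Proof. First step: upper bound.* For $\beta\ge\alpha$, (8) gives $v_\alpha/v_\beta\le H_\alpha/H_\beta$, and $c_\beta H_\beta\ge m+n$. For $1/n\le\beta\le\alpha$, (8) gives $v_\alpha/v_\beta\le H_\beta/H_\alpha$, and $H_\beta/c_\beta\le(2n-1)/(m+1)$. Thus $\mathcal R\le\bar{\mathcal R}$.

*Second step: the first term.* Apply Lemma 1 to $\Lambda=I$ and $S=z_1z_2$. The autocorrelation at lag $k$ is $(1-\alpha)^{2k}$, so $\Gamma_\alpha=(H_\alpha+H_\alpha^{-1})/2$. Taking $\beta=1$ shows that $\mathcal R(\alpha)$ is at least half of the first term of $\bar{\mathcal R}(\alpha)$.

*Third step: the second term.* If $n\le6$, then $\bar{\mathcal R}\le66$ and $\mathcal R\ge1$. Otherwise let $N=n-2\ge5$. We use equally spaced lines in the plane, as in Recht and Ré (2012). Let $b_i$ be normal to the direction with angle $2\pi(i-1)/N$. Then $T_b(1)\mathbf e=\cos^N(2\pi/N)\,\mathbf e$ and $\cos^N(2\pi/N)\ge1-2\pi^2/N$, so
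$$\sigma_b(1)\ge\frac N{2\pi^2}.$$
Let $\beta_0=1/(2N)$, which is at most $1/n$. Since $\sum_ib_ib_i^\top=(N/2)I$, expanding the product gives
$$\|T_b(\beta_0)\|\le\tfrac34+\big(e^{1/2}-\tfrac32\big)<0.9,$$
and hence $\sigma_b(\beta_0)\le19$. By Lemmas 1 and 2, the supremum of $v_1/v_{\beta_0}$ over $\mathcal M_n$ is at least $N/(38\pi^2)$.

In every model, (8) gives $v_\alpha\ge v_1/H_\alpha$ and $v_{1/n}\le2v_{\beta_0}$. Taking $\beta=1/n$, we get
$$\mathcal R(\alpha)\ge\frac N{76\pi^2}\,\frac{c_\alpha}{(m+1)H_\alpha}.$$
As $N\ge(2n-1)/3$, this completes the lower bound.

*Fourth step: minimization.* The first term of $\bar{\mathcal R}$ decreases with $\alpha$ and the second increases. They are equal when $H_\alpha^2=(2n-1)(m+n)/(m+1)$. This value lies between $1$ and $(2n-1)^2$, so the solution $\alpha_\star$ belongs to $[1/n,1]$. The asymptotic equivalent follows from the formula for $\alpha_\star$. ∎

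For $1\le m\le n$, the worst-case loss is thus of order $\sqrt m$ at $\alpha_\star$. It is of order $m$ when one component is updated on average, and of order $n^2/m$ for the batch algorithm.

## 6 Conclusion

The conjecture of Kuhn et al. (2020) is correct as regards asymptotic normality, but its variance formula holds in general only as an upper bound. The formula is exact for exactly simulated independent individuals, and for Gibbs updates of Gaussian posteriors with linear statistics. It always fails for Gaussian random walk updates. For positive kernels it is replaced by the representation (2), and Theorem 3 shows that no further restriction on the curve survives passing to limits.

In practice, a variance estimate at one proportion bounds the variance at every other proportion through (8), with no knowledge of the model. For independent individuals, mini-batch sampling cannot improve the accuracy of a long run. Under dependence it can improve it by an arbitrarily large factor, and a mini-batch size close to $\sqrt{2(m+1)}$ is minimax up to a constant when the overhead $m$ is small compared with $n$.

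These results concern a fixed dataset and a large number of iterations. They do not describe the acceleration observed during the first iterations. The constant in Theorem 4 has not been optimized, and the exact set of attainable curves for a fixed number of components remains to be determined.
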